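\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\FPA}{\operatorname{FPA}}
\newcommand{\GFOR}{\operatorname{GFOR}}
\newcommand{\Br}{\mathscr{B}_r}

\begin{document}

\title{Auctions versus Negotiations under Private Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove a Bulow--Klemperer theorem for buyers with private valuations and private budgets. One object is sold to i.i.d.\ buyers, subject to ex-post participation and budget constraints. Each buyer's valuation and budget are independent, and both have regular distributions. Then, in every symmetric equilibrium, a first-price auction with two bidders and no reserve price earns at least as much as the optimal mechanism for one buyer, even if that mechanism uses infinitely many lotteries and cash bonds. With $4n$ bidders it earns at least as much as the optimal Bayesian mechanism for $n$ buyers. Fewer than $2n$ bidders do not suffice in general, and $2n$ is the exact number when the valuation is public. Without extra bidders, the auction earns at least a quarter of the optimal revenue whenever there are two or more buyers; for two buyers the exact guarantee is one half. No number of bidders allows the second-price auction to guarantee a positive fraction of even the one-buyer optimum. The first-price auction fails in the same way if independence between valuation and budget is dropped.
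\end{abstract}

\section{Introduction}

We consider a seller who has one object and faces buyers with private valuations and private budgets. Our question is whether she does better by designing the optimal mechanism or by attracting more buyers to a standard auction.

Without budgets, Bulow and Klemperer \cite{BK} gave the answer. If valuations are i.i.d.\ and regular, a standard auction with $n+1$ bidders and no reserve price earns at least as much as the optimal mechanism for $n$ bidders. This is one of the main arguments for simple selling procedures that use no distributional information.

Private budgets make such an argument more valuable and less plausible. Even for one buyer, the optimal mechanism may need a continuum of lotteries that depend on the distribution \cite{CG00}. Carbajal and Mu'alem \cite{CM} show that this complexity survives approximation: no finite menu guarantees a positive fraction of the optimal revenue, even when valuation and budget are independent. They close by asking whether competition among bidders amplifies or mitigates these gaps.

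We show that, for independent and regular valuations and budgets, competition closes the gap if the seller uses a first-price auction. A bidder in that auction faces an infinite menu, since each bid is a lottery with its own price and winning probability. The seller does not have to design this menu. It is generated by the rivals, and in equilibrium it adapts to the distribution.

Section~\ref{S:setting} presents the model. Our benchmark is the best Bayesian mechanism with ex-post participation and budget constraints, and we allow it to use cash bonds. The section ends with an upper bound on this benchmark (Proposition~\ref{P:tangent}). The bound holds whenever the tangent lines of a concave function lie above certain revenue curves.

Section~\ref{S:gaps} builds such a function from an arbitrary symmetric equilibrium. For independent and regular valuations and budgets, we obtain the following results.
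\begin{itemize}
\item A first-price auction with two bidders earns at least the optimal revenue from one buyer (Proposition~\ref{P:two}). Thus the conclusion of Bulow and Klemperer holds without any loss in the one-buyer model of \cite{CM}.
\item With $4n$ bidders it earns at least the optimal revenue from $n$ buyers. With $N\ge2$ bidders it earns at least a quarter of the optimal revenue from the same $N$ buyers (Proposition~\ref{P:many}).
\item At least $2n$ bidders are needed in the worst case (Proposition~\ref{P:lower}), and $2n$ suffice when the valuation is public (Proposition~\ref{P:public}). Private budgets therefore raise the number of additional bidders from one to between $n$ and $3n$.
\end{itemize}
We do not determine the exact number for $n\ge2$ when valuations are private.

The auction format is essential. On the same family of distributions, a second-price auction with any fixed number of bidders and any reserve price can earn an arbitrarily small fraction of the optimal revenue from one buyer. So can any auction that offers each bidder a bounded number of prices (Proposition~\ref{P:second}). The distributional assumptions also matter. If valuation and budget are regular but perfectly correlated, no number of bidders suffices for the first-price auction either (Proposition~\ref{P:corr}).

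\subsection*{Related Work}

Che and Gale \cite{CG98} show that budgets break revenue equivalence in favor of the first-price auction over the second-price auction. In \cite{CG06} they compare auction formats by representing an equilibrium through fictitious unconstrained bidders; Lemma~\ref{L:eq} below is a version of that device. Kotowski \cite{Kot} shows that equilibrium bids under private budgets can be discontinuous, so we avoid differential equations for the equilibrium. Optimal mechanisms with interim participation constraints are studied by Laffont and Robert \cite{LR} for a public budget, and by Che and Gale \cite{CG00}, Pai and Vohra \cite{PV}, and Devanur and Weinberg \cite{DW} for private budgets.

The closest result we know is due to Feng and Hartline \cite{FH}. For $n$ bidders with a common \emph{public} budget and a strengthened regularity condition, they show that the all-pay auction earns a fraction $(n-1)/n$ of the optimal revenue. Devanur, Ha and Hartline \cite{DHH} give prior-free guarantees, also for a common public budget. For private budgets, the constant-factor approximations in \cite{BCMX,CMM,FHL} are built from the distribution. The prior-free multi-unit auction of Borgs et al.\ \cite{Borgs} is measured against a uniform price and is nearly optimal when each bidder is small. We know of no earlier Bulow--Klemperer theorem for private budgets.

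Eden et al.\ \cite{Eden} call the number of additional bidders the \emph{competition complexity} and study it for many goods without budgets; see \cite{BFL} for recent work on identical units. Fu, Hartline and Hoy \cite{FHH} show that the first-price auction is approximately optimal for a class of risk-averse bidders. Our reduction from many buyers to one buyer with an opportunity cost is a variant of the ex-ante relaxation \cite{Alaei}.

\section{Setting}\label{S:setting}

The seller has one object and values it at zero. Each buyer privately knows her valuation $v$ and her budget $w$. Types are independent across buyers and are distributed as a random vector $(V,W)$ in $\R_+^2$. We write $Z=\min\{V,W\}$. For a random variable $X$, let $S_X(t)=\Prob\{X\ge t\}$. The upper ends of the supports of $V$, $W$ and $Z$ are $\bar v$, $\bar w$ and $\bar z$, and they may be infinite.

\begin{definition}
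A positive random variable $X$ is \emph{regular} if $1/S_X\colon[0,\infty)\to[1,\infty]$ is convex. The family $\Br$ consists of all $(V,W)$ such that $V$ and $W$ are independent and regular.
\end{definition}

For distributions with a positive density on an interval, this is Myerson's condition that the virtual value is nondecreasing \cite{Mye,Ewe}. The definition also covers constants, so $\Br$ includes public valuations and public budgets. A regular variable can have an atom only at the top of its support. A product of positive, nondecreasing, convex functions is convex. Hence, for $(V,W)\in\Br$, the variable $Z$ is regular and $S_Z=S_VS_W$. All three survival functions are positive and continuous on $[0,\bar z)$.

\subsection{Buyers' Behavior}

In the \emph{first-price auction} with $N\ge2$ bidders, a bidder of type $(v,w)$ submits a bid $b\in[0,w]$. The highest bid wins, and ties are broken uniformly. The winner obtains $v-b$ and the losers obtain zero. There is no reserve price.

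A \emph{symmetric equilibrium} is a common, possibly mixed, strategy under which a bidder's bid is almost surely a best response. One exists for every $(V,W)\in\Br$ (Appendix~\ref{A:exist}). We write $\FPA_N(V,W)$ for the expected revenue in a symmetric equilibrium. Every bound on $\FPA_N$ below, upper or lower, holds in all symmetric equilibria.

\subsection{Seller's Problem}

A direct mechanism for $n$ buyers maps each profile of types in $\R_+^2$ to nonnegative payments and to winning probabilities that sum to at most one. Let $x_i(v,w)$ and $s_i(v,w)$ be buyer $i$'s winning probability and expected payment, averaged over the other buyers' types. We require each pair $(x,s)=(x_i,s_i)$ to satisfy, for all $(v,w)$,
\begin{align}
s(v,w)&\le w\,x(v,w), \tag{BF}\label{BF}\\
s(v,w)&\le v\,x(v,w), \tag{IR}\label{IR}\\
v\,x(v,w)-s(v,w)&\ge v\,x(\tilde v,\tilde w)-s(\tilde v,\tilde w)
\quad\text{for all $\tilde v$ and all $\tilde w\le w$.} \tag{CB}\label{CB}
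\end{align}
Let $\Rev_n(V,W)$ be the supremum of expected revenue over these mechanisms.

Constraints \eqref{BF} and \eqref{IR} hold whenever only the winner pays and she never pays more than her budget or her valuation. The price may be random and may depend on the other reports. Constraint \eqref{CB} ignores over-reporting of the budget, as if the seller could demand a cash bond. Thus $\Rev_1$ is the optimal revenue in the cash-bond class $\mathcal N_{cb}$ of \cite{CM}, which contains their main class $\mathcal M$. Mechanisms that charge losers are excluded, as they are in \cite{CM}.

\subsection{Estimating the Revenue Gaps}

We use two measures of performance. The second is the guaranteed fraction of optimal revenue of Hart and Nisan \cite{HN}.

\begin{definition}
Let $N^*(n)$ be the least $N\ge2$ such that $\FPA_N(V,W)\ge\Rev_n(V,W)$ for all $(V,W)\in\Br$ and all symmetric equilibria. Let $\GFOR_N$ be the infimum of $\FPA_N(V,W)/\Rev_N(V,W)$ over the same distributions and equilibria.
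\end{definition}

\subsection{An Upper Bound on Optimal Revenue}

The next result bounds the profit from one buyer when the object has opportunity cost $c$. We will apply it without ever solving for an optimal mechanism.

\begin{proposition}\label{P:tangent}
Let $(V,W)\in\Br$ and $0\le c<\bar z$. Let $h\colon[c,\infty)\to\R_+$ be nonincreasing, and put $\phi(t)=\int_c^t h$. Suppose that, for every $t\in(c,\bar z)$,
\begin{equation}\label{T}
(\theta-c)\,S_V(\theta)\,S_W(t)\ \le\ \phi(t)+(\theta-t)\,h(t)
\qquad\text{for all }\theta\ge t. \tag{T}
\end{equation}
Then every pair $(x,s)$ that satisfies \eqref{BF}, \eqref{IR} and \eqref{CB} has
\[
\E\big[(s(V,W)-c\,x(V,W))\,\mathbf 1\{Z\ge c\}\big]\ \le\ \phi(\infty).
\]
\end{proposition}

\begin{proof}
Write $R(\theta)=(\theta-c)S_V(\theta)$. We proceed in four steps.

\smallskip\noindent\emph{Step 1.} We extend the inequality in \eqref{T} to all $\theta\ge c$ and all $t\ge c$ with $t\ne\bar z$. Taking $t=\theta$ gives $(\theta-c)S_Z(\theta)\le\phi(\theta)$ on $[c,\bar z)$. This extends to $\bar z$ by left-continuity and is trivial beyond $\bar z$. So for $\theta\le t$, concavity of $\phi$ gives
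\[
R(\theta)S_W(t)\le(\theta-c)S_Z(\theta)\le\phi(\theta)\le\phi(t)+(\theta-t)h(t).
\]
For $\theta>t>\bar z$ the left side of \eqref{T} is zero. The case $\theta>t=c$ follows by letting $t\downarrow c$.

\smallskip\noindent\emph{Step 2.} Choose $\delta>0$ such that the grid $t_j=c+j\delta$, $j\ge0$, avoids $\bar z$. Put $\phi_j=\delta\sum_{i<j}h(t_i)$, so that $\phi(t_j)\le\phi_j\le\phi(\infty)+\delta h(c)$. We construct slopes $S_V(c)\ge M_0\ge M_1\ge\dots\ge0$ and intercepts $\alpha_j\ge0$, with $\alpha_0=0$, such that
\begin{equation}\label{E:lines}
R(\theta)\le\alpha_j+M_j(\theta-c)\ \ \text{for }\theta\ge c,\qquad
S_W(t_j)M_j\le h(t_j),\qquad
S_W(t_j)(\alpha_j+j\delta M_j)\le\phi_j .
\end{equation}
Start with $M_0=\min\{S_V(c),h(c)/S_W(c)\}$, which works by Step 1. If $S_W(t_{j+1})M_j\le h(t_{j+1})$, keep the same line at $j+1$. The last inequality persists because $S_W$ is nonincreasing and $\phi_{j+1}=\phi_j+\delta h(t_j)$. Otherwise, take the right side of \eqref{T} at $t_{j+1}$ and divide it by $S_W(t_{j+1})$. This line has a smaller slope and satisfies \eqref{E:lines}. Its intercept is at least $R(c)=0$.

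\smallskip\noindent\emph{Step 3.} Fix $w\ge c$ and let $u(v,w)=v\,x(v,w)-s(v,w)\ge0$. By \eqref{CB}, $x(\cdot,w)$ is nondecreasing and is a subgradient of $u(\cdot,w)$. Let $q(w)=\sup_v x(v,w)$. For $0<y<q(w)$ let $\theta(y)=\inf\{v\ge c:x(v,w)\ge y\}$, and for $0\le y\le q(w)$ define
\[
K(y)=\int_0^y(\theta(y')-c)\,dy'-u(c,w).
\]
The envelope formula reads $u(v,w)=u(c,w)+\int_0^{q(w)}(v-\theta(y))_+\,dy$ for $v\ge c$. It gives $s(v,w)-c\,x(v,w)=K(x(v,w))$, and therefore
\begin{equation}\label{E:Pi}
\Pi(w):=\E\big[(s(V,w)-c\,x(V,w))\mathbf 1\{V\ge c\}\big]
\le\int_0^{q(w)}R(\theta(y))\,dy-S_V(c)\,u(c,w).
\end{equation}

Let $c\le w'\le w$. By \eqref{CB} and \eqref{BF}, $u(v,w)\ge(v-w')q(w')$ for all $v$. Since $u(v,w)\le v\,q(w)$, the function $q$ is nondecreasing. Since $u\ge0$, we also have $u(v,w)\ge(v-w')y$ for $0\le y\le q(w')$. At $v=\theta(y)$ the envelope formula gives $K(y)=(v-c)y-u(v,w)$. Passing to limits at the endpoints, we obtain
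\begin{equation}\label{E:K}
K(y)\le(w'-c)\,y\qquad\text{for }0\le y\le q(w').
\end{equation}

\smallskip\noindent\emph{Step 4.} Put $q_j=q(t_j)$ and suppose $t_k\le w<t_{k+1}$. Set $y_0=0$, $y_j=q_j$ for $1\le j\le k$, and $y_{k+1}=q(w)\le q_{k+1}$. By \eqref{E:K}, $K(y_j)\le j\delta q_j$ for $1\le j\le k+1$. Using line $j$ on $(y_j,y_{j+1})$ in \eqref{E:Pi},
\[
\Pi(w)\le\sum_{j=0}^k\Big[\alpha_j(y_{j+1}-y_j)+M_j\big(K(y_{j+1})-K(y_j)\big)\Big]-S_V(c)u(c,w).
\]
The term $-M_0K(0)=M_0u(c,w)$ is offset by the last term. Every other $K(y_j)$ has a nonnegative coefficient, because the slopes are nonincreasing. Hence
\begin{align*}
\Pi(w)&\le\sum_{j=0}^k\Big[\alpha_j(q_{j+1}-q_j)+M_j\big((j+1)\delta q_{j+1}-j\delta q_j\big)\Big]\\
&=\sum_{j=0}^k\Big[(\alpha_j+j\delta M_j)(q_{j+1}-q_j)+\delta M_jq_{j+1}\Big].
\end{align*}
Now average over $W$, using independence. Term $j$ is present with probability $S_W(t_j)$. By \eqref{E:lines}, the expectation in the statement is at most
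\[
\sum_{j\ge0}\big[\phi_j(q_{j+1}-q_j)+(\phi_{j+1}-\phi_j)q_{j+1}\big]
=\lim_{j\to\infty}\phi_jq_j\le\phi(\infty)+\delta h(c).
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

Regularity of $V$ reduces \eqref{T} to one condition on the slope of $\phi$ and one on its level.

\begin{lemma}\label{L:test}
Let $c<t<\bar z$ and $a=S_V(t)/S_V(c)$. Condition \eqref{T} holds at $t$ in each of the following cases.
\begin{enumerate}
\item[(i)] $h(t)\ge aS_Z(t)$ and $\phi(t)\ge(t-c)S_Z(t)$.
\item[(ii)] $a<1$ and, for some $k\in[0,1]$,
\[
h(t)\ge k^2aS_Z(t)\qquad\text{and}\qquad
\phi(t)\ge(t-c)S_Z(t)\Big[1+\frac{a(1-k)^2}{1-a}\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=(\theta-t)/(t-c)\ge0$. Convexity of $1/S_V$ gives $S_V(\theta)\le S_V(t)/(1+(1-a)\eta)$. So the left side of \eqref{T} is at most
\[
(t-c)S_Z(t)\Big[1+a\,\frac{\eta}{1+(1-a)\eta}\Big].
\]
The fraction is at most $\eta$, which proves (i). By the Cauchy--Schwarz inequality it is also at most $k^2\eta+(1-k)^2/(1-a)$, which proves (ii).
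\end{proof}

\section{Revenue Gaps}\label{S:gaps}

We first collect the properties of equilibrium that we need. We then prove the positive results and, finally, show their limits.

\subsection{Equilibrium Bids}

Fix $(V,W)\in\Br$, $N\ge2$ and a symmetric equilibrium. Let $G$ be the right-continuous distribution function of one bid, and put $m=N-1$. Define
\[
H(p)=1-(1-p)^m,\qquad Q(p)=1-(1-p)^m(1+mp).
\]
Thus $H(p)$ is the probability of at least one success in $m$ trials with success probability $p$, and $Q(p)$ is the probability of at least two successes in $N$ trials.

Consider a fictitious bidder who has valuation $t$, has no budget constraint, and wins all ties. Her payoff is
\[
U(t)=\max_{0\le b\le t}\,(t-b)\,G(b)^m .
\]
The maximum is attained, by upper semicontinuity. Let $b(t)$ be a maximizer, and let $\sigma(t)=1-G(b(t))$ be the probability that a given real bidder outbids her.

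\begin{lemma}\label{L:eq}
The following hold.
\begin{enumerate}
\item[(a)] Almost surely, a bidder bids at most $Z$.
\item[(b)] $\sigma$ is nonincreasing, and $U(t)=\int_0^t(1-\sigma)^m$.
\item[(c)] $\sigma(t)\ge S_V(t)\,S_W(b(t))\ge S_Z(t)$ for $0<t<\bar z$.
\item[(d)] $\FPA_N(V,W)\ge\int_0^\infty Q(\sigma(t))\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Almost surely the submitted bid $b$ has $G(b)>0$, so it wins with positive probability. It is then worse than bidding zero if $b>v$. The rules require $b\le w$.

(b) For $t<t'$, optimality gives
\[
(t'-t)G(b(t))^m\le U(t')-U(t)\le(t'-t)G(b(t'))^m .
\]
Both claims follow, since $U(0)=0$.

(c) Write $b=b(t)$. We may assume $G(b)>0$. A type with $v>t$ and $w>b$ can come arbitrarily close to the payoff $(v-b)G(b)^m$ by bidding slightly above $b$. If $b'<b$, then $G(b')<G(b)$, for otherwise $b$ would not be a maximizer. So the bid $b'$ yields at most
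\[
U(t)+(v-t)G(b')^m<U(t)+(v-t)G(b)^m=(v-b)G(b)^m .
\]
If $b$ is an atom of $G$, the bid $b$ also yields strictly less, because of ties. If it is not an atom, it is submitted with probability zero. Hence almost all such types bid above $b$. These types have probability $S_V(t)S_W(b)$, since $b\le t<\bar z$.

(d) For $y\in(0,1)$ let $\beta(y)=\min\{b:G(b)\ge y\}$. For all $t$ we have $U(t)\ge(t-\beta(y))y^m$. By (b),
\[
\beta(y)\,y^m\ge\sup_t\,[t\,y^m-U(t)]=\int_0^\infty\big(y^m-(1-\sigma(t))^m\big)_+\,dt .
\]
Revenue equals $N\int_0^1\beta(y)y^m\,dy$, and $N\int_0^1(y^m-(1-p)^m)_+\,dy=Q(p)$.
\end{proof}

The bound $\sigma\ge S_Z$ only recovers the revenue of the second-price auction. The next lemma is the source of the improvement. With two bidders, it says that $\sigma(t)$ is at least about the \emph{square root} of $S_W(t)$ when few valuations lie below $t$.

\begin{lemma}\label{L:root}
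Let $0\le c<t<\bar z$ and $a=S_V(t)/S_V(c)$. Put
\[
T(b)=H\big(S_V(c)S_W(b)\big),\qquad \gamma=\sqrt{T(t)},\qquad \tau=T(b(t)),
\]
and suppose $\gamma\le T(c)$. Then $H(\sigma(t))\ge a\tau$. Moreover, if $\tau<\gamma$, then
\begin{equation}\label{E:root}
(\gamma-\tau)^2\le(1-a)\,\tau\,(\tau-\gamma^2).
\end{equation}
In all cases, $H(\sigma(t))\ge\big(1-\sqrt{1-a}\,\big)\gamma$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{L:eq}(c), because $H$ is increasing and concave with $H(0)=0$.

We next check that $1/T$ is convex on $[0,t]$. For $y>1$ and $g=1-1/y$, the derivative of $1/H(1/y)$ is
\[
\frac{m\,g^{m-1}}{(1+g+\dots+g^{m-1})^2}
=m\Big(\sum_{j=0}^{m-1}\cosh\big((j-\tfrac{m-1}{2})\ln g\big)\Big)^{-2}.
\]
This is positive and nondecreasing in $y$. So $1/T$ is an increasing convex function of the convex function $1/(S_V(c)S_W)$.

Write $b=b(t)$ and suppose $\tau<\gamma$. Since $\tau\ge T(t)=\gamma^2$, we have $\gamma<1$. Since $T(b)<\gamma\le T(c)$, there is $b'\in[c,b)$ with $T(b')=\gamma$. Let $\lambda=(t-b)/(t-b')$. Convexity gives $1/\tau\le\lambda/\gamma+(1-\lambda)/\gamma^2$, that is,
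\[
\lambda\le\frac{\tau-\gamma^2}{\tau(1-\gamma)} .
\]
By Lemma~\ref{L:eq}(a), $G(b')^m\ge1-H(S_Z(b'))\ge1-\gamma$. The fictitious bidder weakly prefers $b$ to $b'$, so
\[
(t-b)(1-a\tau)\ge U(t)\ge(t-b')(1-\gamma).
\]
The last two displays give $(\tau-\gamma^2)(1-a\tau)\ge\tau(1-\gamma)^2$. This is \eqref{E:root}, by the identity
\[
\tau(1-\gamma)^2-(\tau-\gamma^2)(1-\tau)=(\gamma-\tau)^2 .
\]

Finally, let $r=\sqrt{1-a}$. We have $\gamma\le(1+r)\tau$, trivially if $\tau\ge\gamma$ and by \eqref{E:root} otherwise. Hence $a\tau\ge(1-r)\gamma$.
\end{proof}

\subsection{Good Approximations with Two Bidders}

Our first main result says that a second bidder is worth at least as much as the optimal menu.

\begin{proposition}\label{P:two}
If $V$ and $W$ are independent and regular, then in every symmetric equilibrium
\[
\FPA_2(V,W)\ \ge\ \Rev_1(V,W).
\]
In particular, $N^*(1)=2$ and $\GFOR_2\ge1/2$.
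\end{proposition}

\begin{proof}
For $N=2$ we have $H(p)=p$ and $Q(p)=p^2$. Take $c=0$ and $h=\sigma^2$. By Proposition~\ref{P:tangent} and Lemma~\ref{L:eq}(d), it suffices to verify \eqref{T}.

Fix $t\in(0,\bar z)$, and write $\sigma=\sigma(t)$ and $b=b(t)$. Lemma~\ref{L:root} applies because $T(0)=1$. In its notation,
\[
a=S_V(t),\qquad\gamma^2=S_W(t),\qquad\tau=S_W(b),\qquad S_Z(t)=a\gamma^2,\qquad\sigma\ge a\tau .
\]

\smallskip\noindent\emph{Case 1: $\tau\ge\gamma$.} Here $h(t)\ge a^2\gamma^2=aS_Z(t)$. By Lemma~\ref{L:eq}(c) and convexity of $1/S_Z$,
\[
\phi(t)\ge\int_0^tS_Z(z)^2\,dz
\ge\int_0^t\Big(1+\frac zt\Big(\frac1{S_Z(t)}-1\Big)\Big)^{-2}dz=t\,S_Z(t).
\]
So Lemma~\ref{L:test}(i) applies.

\smallskip\noindent\emph{Case 2: $\tau<\gamma$.} Here $\gamma<1$, and $a<1$ by \eqref{E:root}. We use Lemma~\ref{L:test}(ii) with $k=\tau/\gamma$. The slope condition is $\sigma^2\ge a^2\tau^2$, which holds. By \eqref{E:root}, the required level, divided by $t$, is
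\begin{equation}\label{E:level}
a\gamma^2+\frac{a^2(\gamma-\tau)^2}{1-a}
=a\Big[\gamma^2-(\gamma-\tau)^2+\frac{(\gamma-\tau)^2}{1-a}\Big]
\le a\tau\gamma(2-\gamma)\le\sigma\gamma(2-\gamma).
\end{equation}
This level is reached because the bid $b$ is high. Indeed, convexity of $1/S_W$ gives
\[
\frac1\gamma<\frac1\tau\le1+\frac bt\Big(\frac1{\gamma^2}-1\Big),
\qquad\text{so}\qquad \frac bt\ge\frac{\gamma}{1+\gamma}.
\]
By Lemma~\ref{L:eq}(b),
\[
\frac1t\int_0^t\sigma(z)\,dz=1-\frac{U(t)}t=\sigma+(1-\sigma)\frac bt\ge\frac{\sigma+\gamma}{1+\gamma}.
\]
The Cauchy--Schwarz inequality now yields
\[
\frac{\phi(t)}t\ge\frac{(\sigma+\gamma)^2}{(1+\gamma)^2}\ge\frac{4\sigma\gamma}{(1+\gamma)^2}\ge\sigma\gamma(2-\gamma),
\]
where the last step uses $4-(1+\gamma)^2(2-\gamma)=(1-\gamma)^2(2+\gamma)\ge0$. Together with \eqref{E:level}, this verifies \eqref{T}.

For the last claim, each buyer's pair $(x_i,s_i)$ is itself a one-buyer mechanism, so $\Rev_2\le2\Rev_1$.
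\end{proof}

\subsection{Good Approximations with Many Bidders}

With many buyers we split revenue at a price $c$ that two of the $N$ bidders are, on average, willing and able to pay. Below $c$, competition alone is enough. Above $c$, we use Proposition~\ref{P:tangent}.

\begin{proposition}\label{P:many}
Let $V$ and $W$ be independent and regular, and let $N\ge2$. In every symmetric equilibrium,
\[
\FPA_N(V,W)\ge\Rev_n(V,W)\quad\text{whenever }N\ge4n,
\qquad\text{and}\qquad
\FPA_N(V,W)\ge\tfrac14\Rev_N(V,W).
\]
\end{proposition}

\begin{proof}
We use two lemmas. The first contains elementary estimates on $Q$.

\begin{lemma}\label{L:binom}
The following hold.
\begin{enumerate}
\item[(a)] $\frac4NQ(p)\ge p\min\{1,Np\}$ for $p\le2/N$.
\item[(b)] $\frac4NQ(p)\ge\frac2mH(p)^2$ for all $p\in[0,1]$.
\item[(c)] If $p\ge2/N$, then $Q(p)\ge1/2$. If also $N\ge4n$, then $Q(p)\ge1-(1-p)^n$.
\item[(d)] $H(1/N)\le H(2/N)^2$.
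\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard bounds $(1-1/N)^m\ge e^{-1}$ and $(1-2/N)^m\le e^{-2}$. They give (d), since $1-e^{-1}<(1-e^{-2})^2$. They also give $Q(2/N)\ge1-3e^{-2}>1/2$. Next, $1-Q(1/N)=(1-1/N)^{N-1}(2-1/N)$ has logarithm
\[
\ln2-1+\sum_{j\ge1}\frac1j\Big(\frac1{j+1}-\frac1{2^j}\Big)N^{-j}.
\]
This is largest at $N=2$, so $Q(1/N)\ge1/4$.

We have $Q'(p)=Nm\,p(1-p)^{N-2}$. Hence $Q(p)/p^2$ is nonincreasing, which proves (a) for $p\le1/N$. The function $Q$ is convex on $[0,1/m]$ and vanishes at zero, so $Q(p)\ge Np/4$ on $[1/N,1/m]$. It is concave on $[1/m,2/N]$, and the same inequality holds at both ends. This proves (a).

For (b), both sides vanish at zero, and their derivatives are ordered because $H(p)\le mp$.

The first part of (c) follows from monotonicity. For the second, the function
\[
\ln\frac{1-Q(p)}{(1-p)^n}=(m-n)\ln(1-p)+\ln(1+mp)
\]
is concave and vanishes at zero. It is nonpositive at $2/N$, since $1-Q(2/N)\le1/2\le(1-2/N)^n$. It is therefore nonpositive on $[2/N,1)$.
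\end{proof}

Choose $c\in[0,\bar z)$ with $S_Z(c)=2/N$ if there is one. Otherwise $S_Z>2/N$ on $[0,\bar z)$, so $\bar z$ is finite, and we put $c=\bar z$.

\begin{lemma}\label{L:verify}
If $c<\bar z$, then $h=\frac4NQ(\sigma)$ satisfies \eqref{T}.
\end{lemma}

\begin{proof}
Fix $t\in(c,\bar z)$. We first bound the level $\phi(t)$. Let $y=1/(NS_Z(t))\ge1/2$. On $[c,t]$, the convex function $1/(NS_Z)$ lies below the affine function $\ell$ with $\ell(c)=1/2$ and $\ell(t)=y$. Lemmas~\ref{L:eq}(c) and~\ref{L:binom}(a) give $Nh\ge\min\{\ell^{-1},\ell^{-2}\}$ there. If $y\le1$, it follows that $\phi(t)\ge(t-c)S_Z(t)$. If $y>1$, integration gives
\begin{equation}\label{E:ln2}
\phi(t)\ge\frac{t-c}N\cdot\frac{1+\ln2-1/y}{y-1/2}\ge(2\ln2)\,(t-c)S_Z(t).
\end{equation}
In particular, the level condition of Lemma~\ref{L:test}(i) always holds.

We turn to the slope. Let $a=S_V(t)/S_V(c)$ and $p=S_V(c)S_W(t)\le2/N$, so that $S_Z(t)=ap$.

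Suppose $p\ge1/N$. Then $h(t)\ge ap\min\{1,Nap\}\ge aS_Z(t)$, and Lemma~\ref{L:test}(i) applies.

Suppose $p<1/N$. Then $y>1$. Lemma~\ref{L:root} applies, because $\gamma^2=H(p)\le H(2/N)^2=T(c)^2$ by Lemma~\ref{L:binom}(d). Since $mp\le1$, we have $H(p)\ge1-e^{-mp}\ge(1-e^{-1})mp$. With $r=\sqrt{1-a}$, Lemmas~\ref{L:root} and~\ref{L:binom}(b) give
\[
h(t)\ge\frac2m(1-r)^2H(p)\ge2(1-e^{-1})(1-r)^2p\ge\Big(\frac{1.1}{1+r}\Big)^2aS_Z(t).
\]
If $r\le0.1$, Lemma~\ref{L:test}(i) applies again. Otherwise take $k=1.1/(1+r)<1$. Then
\[
\frac{a(1-k)^2}{1-a}=\frac{1-r}{1+r}\Big(1-\frac{0.1}r\Big)^2
\le\exp\Big(-2r-\frac{0.2}r\Big)\le e^{-1}<2\ln2-1 .
\]
By \eqref{E:ln2}, Lemma~\ref{L:test}(ii) applies.
\end{proof}

Now take any mechanism for $n$ buyers, and let $Z_i=\min\{V_i,W_i\}$. By \eqref{BF} and \eqref{IR},
\[
s_i\le\min\{Z_i,c\}\,x_i+(s_i-c\,x_i)\mathbf 1\{Z_i\ge c\}.
\]
There is one object, so the first terms sum in expectation to at most $\E\min\{\max_iZ_i,c\}$. If $c=\bar z$, the second terms are almost surely nonpositive. Otherwise Proposition~\ref{P:tangent} and Lemma~\ref{L:verify} bound them. In both cases, for every $n$,
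\begin{equation}\label{E:split}
\Rev_n(V,W)\le\int_0^c\big[1-(1-S_Z(t))^n\big]\,dt+\frac{4n}N\int_c^\infty Q(\sigma(t))\,dt .
\end{equation}
For $0<t<c$ we have $\sigma(t)\ge S_Z(t)\ge2/N$. By Lemma~\ref{L:binom}(c), the first integrand is always at most $2Q(\sigma(t))$, and it is at most $Q(\sigma(t))$ when $N\ge4n$. Both claims now follow from Lemma~\ref{L:eq}(d).
\end{proof}

When the valuation is public, doubling the number of bidders is enough. It is enough even against a seller who observes the types and charges the winner her full ability to pay.

\begin{proposition}\label{P:public}
Let $V$ be constant, let $W$ be regular, and let $N\ge2n$. In every symmetric equilibrium,
\[
\FPA_N(V,W)\ \ge\ \E\max_{i\le n}Z_i\ \ge\ \Rev_n(V,W).
\]
\end{proposition}

\begin{proof}
The second inequality follows from \eqref{BF} and \eqref{IR}. For the first, by Lemma~\ref{L:eq}(d) it suffices to show that
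\begin{equation}\label{E:public}
1-Q(\sigma(t))\le(1-S_W(t))^{N/2}\qquad\text{for }0<t<\bar z .
\end{equation}
Write $\sigma=\sigma(t)$ and $b=b(t)$. We may assume $\sigma<1$. By Lemma~\ref{L:eq}(a), $G\ge1-S_W$ on $[0,t]$, and by Lemma~\ref{L:eq}(c) equality holds at $b$. So $\sigma=S_W(b)$, and $b$ maximizes $(t-b')(1-S_W(b'))^m$ over $b'\in[0,t]$. Since $S_W$ is continuous and $S_W(b)<1$, we have $0<b<t$.

Let $d$ be the left derivative of $1/S_W$ at $b$. The first-order condition from the left gives $(t-b)d\ge(1-\sigma)/(m\sigma^2)$. By convexity, $1/S_W(t)\ge1/\sigma+(t-b)d$. Hence
\[
1-S_W(t)\ge\frac{(1-\sigma)(1+m\sigma)}{1+(m-1)\sigma}.
\]
After taking logarithms, \eqref{E:public} therefore follows from
\[
(m-1)\ln\frac{1+m\sigma}{1-\sigma}-(m+1)\ln\big(1+(m-1)\sigma\big)\ge0 .
\]
The left side vanishes at $\sigma=0$, and its derivative is
\[
(m^2-1)\Big[\frac1{1+(m-1)\sigma-m\sigma^2}-\frac1{1+(m-1)\sigma}\Big]\ge0 .\qedhere
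\]
\end{proof}

\subsection{Bad Approximations}

Our first two negative results use a continuous version of the instance with which Carbajal and Mu'alem \cite{CM} rule out menus of fixed size.

\begin{example}\label{X:main}
The valuation is a public number $v>1$, and $S_W(w)=1/w$ for $w\ge1$. This buyer belongs to $\Br$. We claim that, for fixed $n$,
\begin{equation}\label{E:opt}
\Rev_n(V,W)\ge(1-o(1))\,n\ln v\qquad\text{as }v\to\infty .
\end{equation}
Fix $\epsilon\in(0,1)$ and let $v>\epsilon^{-2}$. For each price $P\in[1/\epsilon,\epsilon v]$, offer the lottery that delivers the object with probability $(1-\epsilon)v/(v-P)\in[1-\epsilon,1]$ and charges $P$ on delivery. A buyer is offered this menu only if all others report budgets below $1/\epsilon$. She receives her best affordable option, with ties resolved toward the higher price.

At most one buyer is served, and truthful reporting is a dominant strategy without cash bonds. At valuation $v$ all the lotteries give the same positive utility. So a buyer with $W\ge1/\epsilon$ chooses $P=\min\{W,\epsilon v\}$. Revenue is at least $n(1-\epsilon)^n(1+\ln(\epsilon^2v))$, which proves \eqref{E:opt}.\hfill$\triangle$
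\end{example}

In this example the optimal mechanism collects budgets up to about $v$. The first-price auction collects them only up to about $\sqrt v$, which is half of the range on a logarithmic scale. This is why the number of bidders must double.

\begin{proposition}\label{P:lower}
In Example~\ref{X:main}, for fixed $N\ge2$ and $n\ge1$ and any choice of symmetric equilibria,
\[
\limsup_{v\to\infty}\frac{\FPA_N(V,W)}{\Rev_n(V,W)}\le\frac N{2n}.
\]
Consequently $2n\le N^*(n)\le4n$ and $1/4\le\GFOR_N\le1/2$, and $\GFOR_2=1/2$.
\end{proposition}

\begin{proof}
Suppose a bidder with valuation $v\ge1$ bids $b$ with $N\sqrt v<b\le v$. She obtains at most $v-b$. She can afford to bid slightly above $\sqrt v$, and then she wins whenever all rival budgets are at most $\sqrt v$. In the limit this yields at least
\[
(v-\sqrt v)(1-1/\sqrt v)^{N-1}=v(1-1/\sqrt v)^N\ge v-N\sqrt v>v-b .
\]
Together with Lemma~\ref{L:eq}(a), this shows that bids are almost surely at most $\min\{W,N\sqrt V\}$. Bounding the highest bid by the sum of the bids,
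\begin{equation}\label{E:cap}
\FPA_N(V,W)\le N\,\E\min\{W,N\sqrt V\}.
\end{equation}
In Example~\ref{X:main} the right side equals $N(1+\ln N+\frac12\ln v)$. The first claim follows from \eqref{E:opt}. The others follow from Propositions~\ref{P:two} and~\ref{P:many}.
\end{proof}

The next result shows that competition does not help if the menus remain small. Its proof is the menu-size bound of \cite{CM}, applied to each bidder.

\begin{proposition}\label{P:second}
Fix $N$ and $k$. Consider any auction for $N$ bidders in which only the winner pays, she pays at most her budget, and her price lies in a set of at most $k$ prices that is independent of her own type. In Example~\ref{X:main} its revenue is at most $Nk$, while $\Rev_1(V,W)\to\infty$ as $v\to\infty$. This applies, with $k=1$, to the second-price auction with any reserve price.
\end{proposition}

\begin{proof}
Condition on a bidder's set of prices. Each price $P$ in it raises at most $P\,S_W(P)\le1$ from her. Sum over prices and bidders, and use \eqref{E:opt}.
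\end{proof}

Finally, regular marginal distributions are not enough without independence.

\begin{proposition}\label{P:corr}
Let $S_W(w)=1/w$ for $w\ge1$, and let $V=\kappa W$ with $\kappa>1$. Then $V$ and $W$ are regular and $\Rev_1(V,W)\ge\kappa-1$. In every symmetric equilibrium, $\FPA_N(V,W)\le N(2+\ln(N^2\kappa))$. For each fixed $N$, the ratio $\FPA_N/\Rev_1$ thus tends to zero as $\kappa\to\infty$.
\end{proposition}

\begin{proof}
The proofs of Lemma~\ref{L:eq}(a) and of \eqref{E:cap} do not use independence between $V$ and $W$. Here $\E\min\{W,N\sqrt{\kappa W}\}=2+\ln(N^2\kappa)$, which gives the upper bound.

For the lower bound, fix $L>1$ and offer each price $P\in[1,L]$ with delivery probability $(P/L)^{1/(\kappa-1)}$. The utility of type $(\kappa w,w)$ is proportional to $P^{1/(\kappa-1)}(\kappa w-P)$, which is maximized at $P=w$. Revenue is therefore at least
\[
\int_1^Lw\,(w/L)^{1/(\kappa-1)}\,\frac{dw}{w^2}=(\kappa-1)\big(1-L^{-1/(\kappa-1)}\big).
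\]
Let $L\to\infty$.
\end{proof}

\begin{remark}
Neither regularity assumption can be dropped. Let one of $V$ and $W$ equal $1$. Let the other equal $1$ with probability $\epsilon$, and $\epsilon^2$ otherwise. A posted price earns $\epsilon$ from one buyer. In the first-price auction, type $(1,1)$ has an equilibrium payoff of at least $(1-\epsilon^2)(1-\epsilon)^{N-1}\ge1-N\epsilon$, so she bids at most $N\epsilon$. Revenue is then at most $(1+N^2)\epsilon^2$.
\end{remark}

\section{Final Remarks}

Under private budgets, a mechanism can need an infinite menu and still be simple to run. When valuation and budget are independent and regular, the first-price auction obtains a constant fraction of the optimal revenue without using the distribution. Linearly many extra bidders recover the rest, and linearly many are needed. The second-price auction has neither guarantee, although the two formats earn the same revenue without budgets.

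Three questions remain open. The first is whether $N^*(n)=2n$ for every $n$. We proved this for $n=1$, and we proved the analogous statement for public valuations. The second is which forms of dependence between valuation and budget preserve a constant guarantee. The third concerns mechanisms that may charge losers, which lie outside our benchmark. There the natural comparison is between the all-pay auction and the optimal auction of Pai and Vohra \cite{PV}.

\begin{thebibliography}{99}\small
\bibitem{Alaei} S.~Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM Journal on Computing} 43, 2014.
\bibitem{BFL} M.~Babaioff, Y.~Feng and Z.~Luo. Strengthening Bulow--Klemperer-style results for multi-unit auctions. arXiv:2602.11959, 2026.
\bibitem{BCMX} S.~Bhattacharya, V.~Conitzer, K.~Munagala and L.~Xia. Incentive compatible budget elicitation in multi-unit auctions. \emph{SODA}, 2010.
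\bibitem{Borgs} C.~Borgs, J.~Chayes, N.~Immorlica, M.~Mahdian and A.~Saberi. Multi-unit auctions with budget-constrained bidders. \emph{EC}, 2005.
\bibitem{BK} J.~Bulow and P.~Klemperer. Auctions versus negotiations. \emph{American Economic Review} 86, 1996.
\bibitem{CM} J.~C.~Carbajal and A.~Mu'alem. Evaluating the performance of approximation mechanisms under budget constraints. arXiv:2602.14120, 2026.
\bibitem{CMM} S.~Chawla, D.~Malec and A.~Malekian. Bayesian mechanism design for budget-constrained agents. \emph{EC}, 2011.
\bibitem{CG98} Y.-K.~Che and I.~Gale. Standard auctions with financially constrained bidders. \emph{Review of Economic Studies} 65, 1998.
\bibitem{CG00} Y.-K.~Che and I.~Gale. The optimal mechanism for selling to a budget-constrained buyer. \emph{Journal of Economic Theory} 92, 2000.
\bibitem{CG06} Y.-K.~Che and I.~Gale. Revenue comparisons for auctions when bidders have arbitrary types. \emph{Theoretical Economics} 1, 2006.
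\bibitem{DHH} N.~Devanur, B.~Ha and J.~Hartline. Prior-free auctions for budgeted agents. \emph{EC}, 2013.
\bibitem{DW} N.~Devanur and S.~M.~Weinberg. The optimal mechanism for selling to a budget-constrained buyer: The general case. \emph{EC}, 2017.
\bibitem{Eden} A.~Eden, M.~Feldman, O.~Friedler, I.~Talgam-Cohen and S.~M.~Weinberg. The competition complexity of auctions: A Bulow--Klemperer result for multi-dimensional bidders. \emph{EC}, 2017.
\bibitem{Ewe} C.~Ewerhart. Regular type distributions in mechanism design and $\rho$-concavity. \emph{Economic Theory} 53, 2013.
\bibitem{FH} Y.~Feng and J.~Hartline. An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). \emph{FOCS}, 2018.
\bibitem{FHL} Y.~Feng, J.~Hartline and Y.~Li. Simple mechanisms for non-linear agents. \emph{SODA}, 2023.
\bibitem{FHH} H.~Fu, J.~Hartline and D.~Hoy. Prior-independent auctions for risk-averse agents. \emph{EC}, 2013.
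\bibitem{HN} S.~Hart and N.~Nisan. Approximate revenue maximization with multiple items. \emph{Journal of Economic Theory} 172, 2017.
\bibitem{Kot} M.~Kotowski. First-price auctions with budget constraints. \emph{Theoretical Economics} 15, 2020.
\bibitem{LR} J.-J.~Laffont and J.~Robert. Optimal auction with financially constrained buyers. \emph{Economics Letters} 52, 1996.
\bibitem{MW} P.~Milgrom and R.~Weber. Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research} 10, 1985.
\bibitem{Mye} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.
\bibitem{PV} M.~Pai and R.~Vohra. Optimal auctions with financially constrained buyers. \emph{Journal of Economic Theory} 150, 2014.
\end{thebibliography}

\appendix
\section{Existence of Equilibrium}\label{A:exist}

The argument is a standard passage to the limit in distributional strategies \cite{MW}. We include it because regular distributions may have an atom at the top.

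\begin{lemma}
For every $(V,W)\in\Br$ and $N\ge2$, the first-price auction has a symmetric equilibrium.
\end{lemma}

\begin{proof}
A bid above the valuation never does better than a zero bid, so we restrict bids to $[0,Z]$. In the $k$-th auxiliary game, bids must also lie in the grid $\{j2^{-k}:0\le j\le k2^k\}$, to which we add $\bar z$ if it is finite. Map each bid distribution on the grid to the set of bid distributions generated by mixed best responses to it. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, the auxiliary game has a symmetric equilibrium.

Let $\lambda_k$ be the joint law of type and bid $(V,W,B)$ in that equilibrium, and let $q_k(b)$ be the winning probability of bid $b$. The laws are tight because $B\le Z$. Pass to a subsequence with weak limit $\lambda$, and let $q(b)$ be the winning probability against $\lambda$.

\smallskip\noindent\emph{Step 1.} Let $\epsilon,\eta>0$, let $0<\zeta<\eta\epsilon^m/2$, and let $b^*$ be a grid point. We claim that
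\begin{equation}\label{E:outbid}
\lambda_k\{\,b^*-\zeta\le B<b^*,\ V\ge b^*+\eta,\ W\ge b^*\,\}<\epsilon .
\end{equation}
Otherwise, take the lowest bid used with positive probability in this event. If all rivals are in the event, that bid wins with probability at most $1/2$, while $b^*$ wins surely. Moving to $b^*$ therefore gains at least $\eta\epsilon^m/2-\zeta>0$, a contradiction.

\smallskip\noindent\emph{Step 2.} The limit bid distribution has no atom at any $b<\bar z$. Since $Z$ has no atom at $b$, such an atom would give $\lambda\{B=b,\ Z>b+2\eta\}>\epsilon$ for some $\epsilon,\eta>0$. For large $k$, the open set $\{|B-b|<\zeta/4,\ Z>b+2\eta\}$ would then have $\lambda_k$-probability above $\epsilon$. This contradicts \eqref{E:outbid} for a grid point $b^*\in(b+\zeta/4,b+\zeta/2)$.

Next, if $\bar z<\bar v$, then $\lambda_k\{B=\bar z\}\to\lambda\{B=\bar z\}$. Otherwise there is $\epsilon>0$ such that, for each $\zeta>0$, we have $\lambda_k\{\bar z-\zeta<B<\bar z\}\ge2\epsilon$ for infinitely many $k$. Since $V$ has no atom at $\bar z$, the event
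\[
\{\bar z-\zeta<W<\bar z\}\cup\{\bar z-\zeta<V<\bar z+\eta\}
\]
has probability below $\epsilon$ for small $\eta$ and $\zeta$. This contradicts \eqref{E:outbid} with $b^*=\bar z$. Hence $q_k(\bar z)\to q(\bar z)$ when $\bar z<\bar v$.

\smallskip\noindent\emph{Step 3.} If feasible triples $(v_k,w_k,b_k)$ with types in the support converge to $(v,w,b)$, then
\[
\limsup_k\,(v_k-b_k)q_k(b_k)\le(v-b)q(b).
\]
If $b$ is not an atom, this follows from weak convergence. If $b=\bar z<\bar v$, it follows from $q_k(b_k)\le q_k(\bar z)$ and Step 2. If $b=\bar z=\bar v$, both sides are zero.

Let $u_k(v,w)$ be the best payoff in the $k$-th game, and let $u(v,w)=\sup_{b\le\min\{v,w\}}(v-b)q(b)$. Approximating a bid from below by grid points, or using $\bar z$ itself, the same three cases show that $\liminf_ku_k\ge u$ on the support. Skorokhod's representation and Fatou's lemma now give
\[
\int\frac{(v-b)q(b)}{1+v}\,d\lambda\ \ge\ \limsup_k\,\E\,\frac{u_k(V,W)}{1+V}\ \ge\ \E\,\frac{u(V,W)}{1+V}.
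\]
Since $(v-b)q(b)\le u(v,w)$, equality holds $\lambda$-almost surely. Thus $\lambda$ is a symmetric equilibrium.
\end{proof}

\end{document}
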